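\documentclass[reqno,10pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumption}{\textbf{H}\hspace{-3pt}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Lt}{\mathtt{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\DL}{\mathcal{D}_{\Lt}}
\newcommand{\msc}{\mathsf{C}}
\newcommand{\Hyp}[1]{\textup{\textbf{H}\ref{#1}}}

\title{The bias of Lipschitz Plug \& Play priors:\\ when Tweedie meets Richardson}
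\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Plug \& Play} Langevin algorithms sample a posterior distribution whose prior is encoded by a denoiser. Their convergence theory, due to Laumont et al., requires the residual of the denoiser to be $\Lt$-Lipschitz, whereas the oracle denoiser of a general prior need not be Lipschitz at all. This paper determines how much sampling bias the Lipschitz constraint makes unavoidable. For every prior on $\R^d$ with finite variance, we construct an admissible denoiser whose bias, in total variation and in Kullback--Leibler divergence, is $O(d/\Lt^2)$ at most noise levels. The bound is an average over the data. It holds for all likelihoods at once, and its constant is numerical. We prove a matching lower bound for all admissible denoisers, including those that are not gradients. Hence a Lipschitz constant of order $\sqrt d$ is necessary and sufficient for accurate sampling. When the noise level is prescribed exactly, the optimal Kullback--Leibler bias of gradient denoisers becomes $d^{3/2}/\Lt^2$. In that setting, monotone gradient denoisers need $\Lt\gtrsim d/\log d$, although every oracle denoiser is a monotone gradient. The construction is a Richardson extrapolation of two regularised Gibbs variational formulas.
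\end{abstract}

\section{Introduction}

\subsection{Bayesian imaging with Plug \& Play priors}

Consider the recovery of an image $x\in\R^d$ with prior distribution $\mu$ from data $y\in\R^m$ with likelihood $p(y|x)$. \emph{Plug \& Play} (PnP) methods \cite{venkat} access $\mu$ only through a denoiser. Let $\gamma_\eps$ be the density of $\mathcal N(0,\eps\Id)$ and let $p^\star_\eps=\mu*\gamma_\eps$. By Tweedie's formula \cite{efron}, the minimum mean squared error (MMSE) denoiser at noise variance $\eps$, which we call the oracle, is
\[
D^\star_\eps=\Id+\eps\nabla\log p^\star_\eps .
\]
Laumont et al.\ \cite{laumont} proposed to sample the smoothed posterior
\[
\pi^y_\eps(\rmd x)\propto p(y|x)\,p^\star_\eps(x)\,\rmd x
\]
by running the unadjusted Langevin algorithm with a surrogate $D$ in place of $D^\star_\eps$. They prove that this algorithm, PnP-ULA, is geometrically ergodic when $D$ belongs to
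\[
\DL=\{D:\R^d\to\R^d\ :\ \Id-D\text{ is }\Lt\text{-Lipschitz}\}.
\]
The constant $\Lt$ matters in practice. It is imposed on the network during training \cite{ryu}, and the theory of \cite{laumont} limits the step-size to less than $\eps/(3\Lt)$. This raises the question studied here. \emph{If $D$ is the best element of $\DL$, how far from $\pi^y_\eps$ does PnP-ULA sample?}

\subsection{Bias bounds and regularity of the oracle}

The available bias bounds do not answer this question. The bound of \cite[Proposition~6]{laumont} involves the uniform distance between $D$ and $D^\star_\eps$ on a ball. Renaud et al.\ \cite{renaud1,renaud2} replace it with an $\mathrm L^2$ distance. These results assume that the oracle is itself Lipschitz, and their constants depend on the convergence rate of the Markov chain. They also leave open how close to the oracle an element of $\DL$ can be.

The regularity of the oracle is now well understood. If $\mu$ is supported in a ball of radius $R$, then $D^\star_\eps$ is $R^2/\eps$-Lipschitz (see, e.g., \cite{wolf}), which is of order $d/\eps$ for images with bounded pixels. Without bounded support, $D^\star_\eps$ can fail to be Lipschitz for every $\eps$ \cite{brigati}. Work on diffusion models therefore uses local Lipschitz constants that hold with high probability \cite{jiaoli}. The sharpest results we know are those of Gao and Jiao \cite{gaojiao}. They show that the worst case of $\int\|\nabla D^\star_\eps\|_{\mathrm F}^2\,p^\star_\eps$ is of order $d^{3/2}$ at one noise level and of order $d$ on average over noise levels. They also show that the operator norm of $\nabla D^\star_\eps$ can be of order $d$ with probability of order $d^{-1/2}$.

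By Markov's inequality, these moment bounds control the probability that the oracle is locally steeper than $\Lt$, with the same orders $d/\Lt^2$ and $d^{3/2}/\Lt^2$ that appear below. They provide neither a globally Lipschitz denoiser nor a bound on the law that it samples. The difficulty is that changing a denoiser on a rare set can displace most of the mass of the associated prior. Indeed, we shall see that no monotone gradient denoiser achieves the second of these rates.

\subsection{Contributions summary}

We measure the bias in total variation (TV) and in Kullback--Leibler (KL) divergence, on average over data drawn from the smoothed model. Our results are the following.
\begin{enumerate}
\item For every prior with finite variance, we construct a gradient denoiser in $\DL$ whose bias is $O(d/\Lt^2)$ on average over $\eps\in[\eps_0,\rme\eps_0]$, and $O(d^{3/2}/\Lt^2)$ at every $\eps$. The same denoiser serves all likelihoods. No regularity of the oracle is assumed, and no mixing constant appears (Propositions~\ref{prop:model}--\ref{prop:upper}).
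\item The rate $d/\Lt^2$ is optimal. For a suitable prior, it cannot be improved at any noise level of the window by any denoiser in $\DL$, gradient or not (Proposition~\ref{prop:lower}).
\item At a prescribed noise level, the rate $d^{3/2}/\Lt^2$ is optimal in KL among gradient denoisers. Monotone gradient denoisers require $\Lt$ of order $d$, up to a logarithm (Propositions~\ref{prop:fixed} and~\ref{prop:monotone}).
\end{enumerate}

Several ingredients come from earlier work. Our smoothing is a variant of the Moreau envelope, which was applied to non-convex functions in \cite{lasry} and to Langevin sampling in \cite{dmp}. Its relation to MMSE denoisers is studied in \cite{gribonval,pritchard}. Richardson extrapolation in a smoothing parameter was used for convex optimisation by Bach \cite{bach}. The lower bounds use Shannon's random codes \cite{shannon} near capacity. Such codes, and in particular mixtures of a Gaussian with exponentially many atoms, were used to produce steep oracles in \cite{gaojiao} and in the works discussed there.

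Section~\ref{sec:model} constructs the denoiser and identifies the law that PnP-ULA samples with it. Section~\ref{sec:theory} states the upper and lower bounds, and Section~\ref{sec:conclusion} lists what remains open. The proofs are in the appendices.

\section{A Lipschitz Plug \& Play prior: model and algorithms}\label{sec:model}

\subsection{Bayesian modelling}

We write $\TV(\nu_1,\nu_2)=\sup_{\mathsf A}|\nu_1(\mathsf A)-\nu_2(\mathsf A)|$ and $\KL(\nu_1|\nu_2)=\int\log(\rmd\nu_1/\rmd\nu_2)\,\rmd\nu_1$, and we identify densities with measures. We keep two of the hypotheses of \cite{laumont}.

\begin{assumption}\label{h:lik}
The likelihood $p(y|x)$ is jointly measurable and is a probability density in $y$. For each $y$, the function $p(y|\cdot)$ is positive, bounded and $\mathrm C^1$, and $\nabla\log p(y|\cdot)$ is Lipschitz with some constant $\Lt_y$.
\end{assumption}

\begin{assumption}\label{h:prior}
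The prior satisfies $\int\|x\|^2\mu(\rmd x)<\infty$.
\end{assumption}

Let $\mathcal P_\mu$ be the set of probability measures $\rho$ with a finite second moment and $\KL(\rho|\mu)<\infty$. For $\rho\in\mathcal P_\mu$, let $m_\rho$ be its mean and $\Var(\rho)=\int\|z-m_\rho\|^2\rho(\rmd z)$. Fix $\Lt\geq8$ and $\eps>0$, and put $\kappa=4/\Lt\in(0,1/2]$. For $t\in[0,1]$ define
\begin{equation}\label{eq:J}
\begin{split}
J_t(\rho,x)&=-\Big(1+\frac{t\kappa}{1-\kappa}\Big)\KL(\rho|\mu)-\frac{(1-t\kappa)\Var(\rho)+\|x-m_\rho\|^2}{2\eps},\\
F_t(x)&=\sup_{\rho\in\mathcal P_\mu}J_t(\rho,x).
\end{split}
\end{equation}
By the Gibbs variational formula, $F_0$ equals $\log p^\star_\eps$ up to an additive constant. For $t>0$, the discount on the variance makes $\nabla F_t$ Lipschitz, at the price of an error of first order in $\kappa$. We cancel this error by extrapolating linearly to $t=0$:
\begin{equation}\label{eq:q}
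q_\eps\propto\exp(2F_{1/2}-F_1),\qquad D_\eps=\Id+\eps\nabla\log q_\eps .
\end{equation}
The extrapolation error and its mean are
\[
\Delta_\eps=F_0-2F_{1/2}+F_1,\qquad \beta(\eps)=\int_{\R^d}\Delta_\eps(x)\,p^\star_\eps(x)\,\rmd x .
\]
The error has a sign, and for this reason the single number $\beta(\eps)$ controls all posteriors. Let $q^y_\eps\propto p(y|\cdot)\,q_\eps$. Let $\E_y$ denote the average over data with density $y\mapsto\int p(y|x)p^\star_\eps(x)\,\rmd x$.

\begin{proposition}\label{prop:model}
Assume \Hyp{h:prior}, and let $\Lt\geq8$ and $\eps>0$. Then $\Delta_\eps\geq0$, the density $q_\eps$ is proper, and $D_\eps\in\DL$. For every likelihood satisfying \Hyp{h:lik} and every $y$, both $\TV(\pi^y_\eps,q^y_\eps)$ and $\KL(\pi^y_\eps|q^y_\eps)$ are at most $\pi^y_\eps(\Delta_\eps)$. In particular,
\[
\E_y\TV(\pi^y_\eps,q^y_\eps)\leq\beta(\eps),\qquad \E_y\KL(\pi^y_\eps|q^y_\eps)\leq\beta(\eps).
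\]
\end{proposition}
\begin{proof} See Appendix~\ref{app:model}. \end{proof}

\subsection{Bayesian computation}

Let $\msc$ be a non-empty closed convex set with projection $\Pi_\msc$, let $\delta,\lambda>0$, and let $(Z_j)_{j\geq1}$ be independent standard Gaussian vectors. Put $b(x)=\nabla\log p(y|x)+(D(x)-x)/\eps$. The two algorithms of \cite{laumont} are
\begin{align*}
\text{(PnP-ULA)}\qquad X_{j+1}&=X_j+\delta b(X_j)+(\delta/\lambda)(\Pi_\msc(X_j)-X_j)+\sqrt{2\delta}\,Z_{j+1},\\
\text{(PPnP-ULA)}\qquad X_{j+1}&=\Pi_\msc\big(X_j+\delta b(X_j)+\sqrt{2\delta}\,Z_{j+1}\big).
\end{align*}
With the denoiser \eqref{eq:q}, the law $q^y_\eps$ is what PnP-ULA samples once the errors due to $\delta$ and $\msc$ have been removed.

\begin{proposition}\label{prop:algo}
Assume \Hyp{h:lik} and \Hyp{h:prior}. Let $D=D_\eps$, let $2\lambda(\Lt_y+\Lt/\eps)\leq1$, and let $\msc$ be the centred closed ball of radius $R$. For small enough $\delta$, PnP-ULA is geometrically ergodic with an invariant law $\pi_{\delta,R}$, and
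\[
\lim_{R\to\infty}\ \limsup_{\delta\to0}\ \TV(\pi_{\delta,R},q^y_\eps)=0 .
\]
\end{proposition}
\begin{proof} See Appendix~\ref{app:algo}. \end{proof}

\section{Theoretical analysis}\label{sec:theory}

\subsection{Notation}

Let $X\sim\mu$ and $Z\sim\mathcal N(0,\Id)$ be independent. For $s>0$ we set
\[
\mmse(s)=\E\|X-D^\star_s(X+\sqrt sZ)\|^2,\qquad d_\mu(s)=\sup_{s'\geq s}\ \mmse(s')/s' .
\]
The function $\mmse$ is non-decreasing. The quantity $d_\mu(s)$ is an effective dimension. It never exceeds $d$, nor the dimension of the affine hull of the support of $\mu$. A constant is called universal if it depends on no parameter of the problem.

\subsection{Bias of the extrapolated prior}

\begin{proposition}\label{prop:upper}
Assume \Hyp{h:prior} and let $\Lt\geq8$. For any $\eps_0>0$ and $\omega\in(0,1]$,
\begin{equation}\label{eq:avg}
\frac1\omega\int_{\eps_0}^{\rme^\omega\eps_0}\beta(\eps)\,\frac{\rmd\eps}{\eps}\ \leq\ \frac{208\,d_\mu(\eps_0)}{\omega\Lt^2}\ \leq\ \frac{208\,d}{\omega\Lt^2}.
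\end{equation}
In addition, for any $\eps>0$,
\begin{equation}\label{eq:point}
\beta(\eps)\leq 544\,d^{3/2}/\Lt^2 .
\end{equation}
\end{proposition}
\begin{proof} See Appendix~\ref{app:upper}. \end{proof}

Thus some noise level of the window satisfies the bound \eqref{eq:avg}, and at least half of them, on the logarithmic scale, satisfy it up to a factor $2$. These good levels depend on $\mu$ and $\Lt$ but not on the inverse problem. A likelihood that does not depend on $x$ is allowed, so the same bounds hold for the distance between $p^\star_\eps$ and $q_\eps$.

The average $\E_y$ refers to the smoothed model, whose posterior is $\pi^y_\eps$. Suppose instead that $y=\mathbf AX+n$ with $X\sim\mu$ and $n\sim\mathcal N(0,\sigma^2\Id)$. Pinsker's inequality, applied to $\mathcal N(0,\sigma^2\Id)$ and $\mathcal N(0,\sigma^2\Id+\eps\mathbf A\mathbf A^\top)$, shows that the two laws of $y$ are within $\eps\|\mathbf A\mathbf A^\top\|_{\mathrm F}/(\sqrt8\sigma^2)$ in total variation. The TV bound therefore holds for such data after adding this term.

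\subsection{A lower bound for arbitrary denoisers}

The theory of \cite{laumont} allows denoisers that are not gradients, and one might hope to gain accuracy from this freedom. The next result shows that the worst-case rate does not improve.

Consider the likelihood $p(y|x)=\gamma_{\sigma^2}(y-x)$. Given $y$, $\eps$ and $\Lt$, consider the laws of all the iterates $X_j$ of
\begin{center}
PnP-ULA with $\delta(\sigma^{-2}+\lambda^{-1})\leq1$, \qquad and \qquad PPnP-ULA with $\delta\leq\sigma^2$,
\end{center}
over all $D\in\DL$, all sets $\msc$ and all deterministic starting points. We call \emph{output law} any element of the weak closure of this set of laws. The conditions on $\delta$ cover the step-sizes recommended in \cite{laumont}. Invariant laws and their limits, such as $q^y_\eps$, are output laws.

\begin{proposition}\label{prop:lower}
There is a universal $c>0$ with the following property. Let $1\leq\Lt\leq cd$, $\omega\in[0,1]$, $\eps_0>0$ and $\sigma^2=\eps_0/(2\Lt)$. There is a prior satisfying \Hyp{h:prior} such that, for every $\eps\in[\eps_0,\rme^\omega\eps_0]$ and every measurable family $(\hat\pi^y)_y$ of output laws,
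\[
\E_y\KL(\pi^y_\eps|\hat\pi^y)\geq\frac{c\,d}{\omega\Lt^2+\Lt^{3/2}},\qquad
\E_y\TV(\pi^y_\eps,\hat\pi^y)\geq c\min\Big(1,\frac{d}{\omega\Lt^2+\Lt^{3/2}}\Big).
\]
\end{proposition}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

The denoiser in this statement may even depend on $y$. We now combine Propositions~\ref{prop:model}--\ref{prop:lower}. Let $8\leq\Lt\leq cd$ and $\Lt^{-1/2}\leq\omega\leq1$, and suppose that the user may choose $\eps\in[\eps_0,\rme^\omega\eps_0]$ and $D\in\DL$. The smallest bias that can be guaranteed for all priors and likelihoods is then, up to universal factors,
\[
\frac{d}{\omega\Lt^2}\quad\text{in KL},\qquad\qquad \min\Big(1,\frac{d}{\omega\Lt^2}\Big)\quad\text{in TV}.
\]
For $\omega=1$, the threshold for accurate sampling is $\Lt\asymp\sqrt d$.

\subsection{Prescribed noise levels and monotone denoisers}

With $\omega=0$, Proposition~\ref{prop:lower} shows that a prescribed noise level can require $\Lt\gtrsim d^{2/3}$. Some freedom in $\eps$ is therefore essential for the threshold $\sqrt d$. For gradient denoisers, we can identify the exact KL rate at a prescribed level. Let $\mathcal Q_{\eps,\Lt}$ be the set of positive $\mathrm C^1$ probability densities $q$ whose denoiser $\Id+\eps\nabla\log q$ lies in $\DL$. It is enough to consider a likelihood that does not depend on $x$, that is, to compare the priors.

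\begin{proposition}\label{prop:fixed}
There is a universal $c>0$ with the following property. For any $\eps>0$ and $\sqrt d\leq\Lt\leq cd$, there is a prior satisfying \Hyp{h:prior} such that
\[
\KL(p^\star_\eps|q)\geq c\,d^{3/2}/\Lt^2\qquad\text{for all }q\in\mathcal Q_{\eps,\Lt}.
\]
\end{proposition}
\begin{proof} See Appendix~\ref{app:fixed}. \end{proof}

Every oracle denoiser is the gradient of a convex function, and some architectures are designed to share this property \cite{hurault,fang}. Our denoiser $D_\eps$ is only a difference of two such gradients. This departure from the structure of the oracle is necessary. Let $\mathcal Q^+_{\eps,\Lt}$ be the set of $q\in\mathcal Q_{\eps,\Lt}$ whose denoiser is monotone, or equivalently, for which $\eps\log q+\|\cdot\|^2/2$ is convex.

\begin{proposition}\label{prop:monotone}
There are universal $c>0$ and $d_0$ such that the following hold for any $\eps>0$.
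\begin{enumerate}
\item[(a)] If $d\geq d_0$, there is a prior satisfying \Hyp{h:prior} such that $\TV(p^\star_\eps,q)\geq c$ for all $q\in\mathcal Q^+_{\eps,\Lt}$ with $\Lt\leq d/(600\log d)$.
\item[(b)] For any prior satisfying \Hyp{h:prior} and any $\Lt\geq2$, some $q\in\mathcal Q^+_{\eps,\Lt}$ has $\TV(p^\star_\eps,q)\leq d/\Lt$.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{app:monotone}. \end{proof}

Hence, for $d^{3/4}\ll\Lt\ll d/\log d$, the bias of \eqref{eq:q} tends to zero uniformly over priors, while the worst-case bias of the best monotone gradient denoiser does not. The reason is that $\log p^\star_\eps$ can have sharp valleys close to typical points. A monotone denoiser that is accurate on both sides of a valley has to fill it, which multiplies the density there by $\rme^{\Omega(d/\Lt)}$. The extrapolation \eqref{eq:q} rounds the valley from below, and so loses only the mass near its bottom.

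\section{Conclusion}\label{sec:conclusion}

We have determined the worst-case bias caused by the Lipschitz constraint in \emph{Plug \& Play} Langevin sampling. When the noise level can be adjusted by a constant factor, the bias is of order $d/\Lt^2$, and one gradient denoiser attains this rate for all inverse problems.

Three questions remain open. First, at a prescribed noise level, we locate the threshold for total variation only between $d^{2/3}$ and $d^{3/4}$. Second, the denoiser \eqref{eq:q} is defined from $\mu$. We do not know a training loss that provably recovers a denoiser with the same guarantees. Third, our upper bounds concern the law that is sampled. They say nothing about the mixing time, which can be long for multimodal posteriors.

\appendix

\section{Organization of the appendices}

Appendix~\ref{app:tech} contains three lemmas. The upper bounds are proved in Appendix~\ref{app:up}. Appendix~\ref{app:low} introduces a random prior and proves Proposition~\ref{prop:lower}. Appendix~\ref{app:pre} uses the same prior at a prescribed noise level. All statements are invariant when $x$ is multiplied by a constant and the variances by its square. We use this to set $\eps=1$ or $\eps_0=1$ when convenient.

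\section{Technical results}\label{app:tech}

For $s>0$, let $G_s(x)=\log\int\exp(-\|x-z\|^2/(2s))\,\mu(\rmd z)$, so that $p^\star_s=(2\pi s)^{-d/2}\rme^{G_s}$. The Gibbs variational formula \cite[Chapter~4]{blm} gives
\begin{equation}\label{eq:gibbs}
G_s(x)=\max_{\rho\in\mathcal P_\mu}\Big\{-\KL(\rho|\mu)-\frac{\Var(\rho)+\|x-m_\rho\|^2}{2s}\Big\}.
\end{equation}
The maximum is attained at the law of $X$ given $X+\sqrt sZ=x$. Let $I(s)$ be the mutual information between $X$ and $X+\sqrt sZ$, which is finite under \Hyp{h:prior}. For $s\leq s'$ we have
\begin{equation}\label{eq:info}
\E\,G_s(X+\sqrt sZ)=-I(s)-\frac d2,\qquad I(s)-I(s')=\frac12\int_{1/s'}^{1/s}\mmse(1/t)\,\rmd t .
\end{equation}
The first identity follows from the definition of $I$. The second is the I-MMSE formula of \cite{gsv}.

\begin{lemma}\label{lem:smooth}
Let $a>0$ and $\theta\in(0,1)$. Set
\[
J(\rho,x)=-a\KL(\rho|\mu)-\tfrac12\big[(1-\theta)\Var(\rho)+\|x-m_\rho\|^2\big],\qquad
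\phi(x)=\tfrac12\|x\|^2+\sup_{\rho\in\mathcal P_\mu}J(\rho,x).
\]
Then $\phi$ is finite and convex, and $\nabla\phi$ is $(1/\theta)$-Lipschitz. If $(\rho_n)$ is a maximising sequence at $x$, then $m_{\rho_n}\to\nabla\phi(x)$.
\end{lemma}

\begin{proof}
Let $\Psi(m)$ be the infimum of $a\KL(\rho|\mu)+\frac{1-\theta}2\int\|z\|^2\rho(\rmd z)$ over $\rho\in\mathcal P_\mu$ with $m_\rho=m$. This function is non-negative and not identically $+\infty$. It is convex, because the objective is convex in $\rho$ and $m_\rho$ is affine in $\rho$. Expanding the squares gives
\[
\phi(x)=\sup_m\{\langle x,m\rangle-\Psi(m)-\theta\|m\|^2/2\}.
\]
So $\phi$ is the conjugate of a proper $\theta$-strongly convex function, which proves the first claim.

Suppose that $\rho$ attains the supremum at $x$ up to an error $\eta$. For all $v\in\R^d$,
\[
\phi(x)-\eta+\langle v,m_\rho\rangle\leq\phi(x+v)\leq\phi(x)+\langle v,\nabla\phi(x)\rangle+\|v\|^2/(2\theta).
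\]
The choice $v=\theta(m_\rho-\nabla\phi(x))$ yields $\|m_\rho-\nabla\phi(x)\|^2\leq2\eta/\theta$.
\end{proof}

The order $d^{3/2}$ in the next lemma is known \cite{gaojiao}; see also \cite{dytso}. We include a proof to obtain an explicit constant.

\begin{lemma}\label{lem:slope}
For $0<s\leq s'$, we have $\mmse(s')-\mmse(s)\leq5d^{3/2}(s'-s)$.
\end{lemma}

\begin{proof}
Let $Y=X+\sqrt sZ$ and $W=\|D^\star_s(Y)-X\|^2=s\|Z-\E[Z|Y]\|^2$. By the inequalities of Minkowski and Jensen,
\[
(\E W^2)^{1/2}\leq4s(\E\|Z\|^4)^{1/2}=4s\sqrt{d(d+2)}\leq4\sqrt3\,sd .
\]
For $r\in(0,1)$, the ratio $\ell=\gamma_{1+r}(Z)/\gamma_1(Z)$ has mean $1$ and variance $(1-r^2)^{-d/2}-1$. Using $D^\star_s$ as an estimator at noise variance $(1+r)s$, we get
\[
\mmse((1+r)s)-\mmse(s)\leq\E[W(\ell-1)]\leq4\sqrt3\,sd\,\big((1-r^2)^{-d/2}-1\big)^{1/2}.
\]
As $r\to0$, the right-hand side is $(2\sqrt6+o(1))\,d^{3/2}rs$, uniformly in $s$. Sum over a geometric partition of $[s,s']$, let its ratio tend to $1$, and use $2\sqrt6<5$.
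\end{proof}

The last lemma is an instance of the concentration of contractive Markov chains (see, e.g., \cite{dgw}).

\begin{lemma}\label{lem:conc}
Suppose that $\Lt/\eps\leq1/(2\sigma^2)$. Let $\hat\pi$ be an output law and let $g:\R^d\to\R$ be $1$-Lipschitz. Then $g$ has variance at most $4\sigma^2$ under $\hat\pi$, and
\[
\log\hat\pi\big(\rme^{t(g-\hat\pi(g))}\big)\leq2\sigma^2t^2\qquad\text{for all }t\in\R .
\]
\end{lemma}

\begin{proof}
The deterministic part of a PnP-ULA step is
\[
x\mapsto(1-\delta/\sigma^2-\delta/\lambda)x+(\delta/\lambda)\Pi_\msc(x)+(\delta/\eps)(D(x)-x)+\delta y/\sigma^2 .
\]
The first coefficient is non-negative and $\Pi_\msc$ is non-expansive. The map is therefore Lipschitz with constant $1-\delta/\sigma^2+\delta\Lt/\eps\leq\varrho$, where $\varrho=1-\delta/(2\sigma^2)$. For PPnP-ULA the terms in $\lambda$ are absent, and the final projection is non-expansive.

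In both cases, $X_j$ is a Lipschitz function of $(Z_1,\dots,Z_j)$ whose squared constant is at most
\[
2\delta\sum_{i\geq0}\varrho^{2i}\leq2\delta/(1-\varrho)=4\sigma^2 .
\]
For the law of $X_j$, the claims follow from the Gaussian Poincar\'e and concentration inequalities \cite[Theorems~3.20 and~5.5]{blm}. They pass to weak limits when $g$ is bounded, and then to general $g$ by truncation and Fatou's lemma.
\end{proof}

The same contraction shows that each of these chains converges weakly to its unique invariant law, which is therefore an output law.

\section{Proofs of the upper bounds}\label{app:up}

\subsection{Proof of Proposition~\ref{prop:model}}\label{app:model}

Let $\eps=1$ and write $\Delta=\Delta_1$. The function $J_t$ is affine in $t$, so $F_t$ is convex in $t$ and $\Delta\geq0$. By \eqref{eq:gibbs}, $F_0=G_1$. Hence $q_1\propto\rme^{-\Delta}p^\star_1$, which is integrable.

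By Lemma~\ref{lem:smooth}, for $t>0$ the function $\phi_t=F_t+\|\cdot\|^2/2$ is convex with a $1/(t\kappa)$-Lipschitz gradient. Up to a constant,
\[
\log q_1=2\phi_{1/2}-\phi_1-\|\cdot\|^2/2 .
\]
So $\nabla\log q_1$ is Lipschitz. Almost everywhere, its Jacobian is symmetric with eigenvalues in
\[
[-1-1/\kappa,\ 4/\kappa-1]=[-1-\Lt/4,\ \Lt-1]\subset[-\Lt,\Lt].
\]
This proves $D_1\in\DL$.

Finally, $q^y_1=\rme^{-\Delta}\pi^y_1/\pi^y_1(\rme^{-\Delta})\geq\rme^{-\Delta}\pi^y_1$. Therefore
\[
\KL(\pi^y_1|q^y_1)\leq\pi^y_1(\Delta),\qquad \TV(\pi^y_1,q^y_1)\leq\pi^y_1(1-\rme^{-\Delta})\leq\pi^y_1(\Delta).
\]
By Bayes' formula, $\E_y\,\pi^y_1(\Delta)=\beta(1)$. \qed

\subsection{Proof of Proposition~\ref{prop:algo}}\label{app:algo}

We use the following result \cite[Theorem~2]{renaud2}. Let $\nabla V$ be Lipschitz, and suppose that for some $a>0$ and $r\geq0$,
\[
\langle\nabla V(x)-\nabla V(x'),x-x'\rangle\geq a\|x-x'\|^2\qquad\text{whenever }\|x-x'\|\geq r .
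\]
Then, for small $\delta$, the unadjusted Langevin algorithm with potential $V$ is geometrically ergodic. Its invariant law is within $O(\delta^{1/2})$ in total variation of the law with density proportional to $\rme^{-V}$.

PnP-ULA is this algorithm for $V=-\log p(y|\cdot)-\log q_\eps+\dist(\cdot,\msc)^2/(2\lambda)$. The gradient of $V$ is Lipschitz, and the condition on $\lambda$ gives
\[
\langle\nabla V(x)-\nabla V(x'),x-x'\rangle\geq\|x-x'\|^2/(2\lambda)-2R\|x-x'\|/\lambda .
\]
The result applies with $a=1/(4\lambda)$ and $r=8R$. As $R\to\infty$, the law proportional to $\rme^{-V}$ tends to $q^y_\eps$ in total variation, by dominated convergence. \qed

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

Put $b=1-\kappa\in[1/2,1)$ and $\tau=b^{-2}$. The main step is the inequality
\begin{equation}\label{eq:key}
\beta(\eps)\leq\frac\kappa\eps\Big[\frac{1+b}{2b}\mmse(\tau\eps)-\mmse(\eps)\Big].
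\end{equation}
We prove it for $\eps=1$ in (a)--(c), and conclude in (d).

\medskip\noindent
(a) \emph{Reduction.} Let $Y=X+Z$ and let $\rho_x$ be the law of $X$ given $Y=x$. By \eqref{eq:gibbs}, $J_0(\rho_x,x)=F_0(x)$. Since $J_t$ is affine in $t$,
\[
2F_{1/2}(x)\geq2J_{1/2}(\rho_x,x)=F_0(x)+J_1(\rho_x,x).
\]
It follows that
\begin{equation}\label{eq:a}
\beta(1)\leq\E F_1(Y)-\E J_1(\rho_Y,Y),
\end{equation}
where $J_1(\rho,x)=-b^{-1}\KL(\rho|\mu)-\frac b2\Var(\rho)-\frac12\|x-m_\rho\|^2$.

\medskip\noindent
(b) \emph{The second term.} We have
\[
\E\KL(\rho_Y|\mu)=I(1),\qquad \E\Var(\rho_Y)=\mmse(1),\qquad \E\|Y-m_{\rho_Y}\|^2=d-\mmse(1).
\]
The last identity is the orthogonal decomposition of $\E\|Y-X\|^2=d$. Hence
\begin{equation}\label{eq:b}
\E J_1(\rho_Y,Y)=-\frac{I(1)}b-\frac d2+\frac\kappa2\mmse(1).
\end{equation}

\medskip\noindent
(c) \emph{The first term.} Let $U=X+Z/b=X+\sqrt\tau Z$. For every $m\in\R^d$, expanding the squares in $Z$ and $m-X$ gives
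\[
\|Y-m\|^2=b\|U-m\|^2+\kappa\|m-X\|^2-(\kappa/b)\|Z\|^2 .
\]
Consequently, for every $\rho\in\mathcal P_\mu$,
\[
J_1(\rho,Y)=\frac1b\Big\{-\KL(\rho|\mu)-\frac{\Var(\rho)+\|U-m_\rho\|^2}{2\tau}\Big\}-\frac\kappa2\|m_\rho-X\|^2+\frac\kappa{2b}\|Z\|^2 .
\]
By \eqref{eq:gibbs}, the term in braces is at most $G_\tau(U)$. Fix $(X,Z)$ and let $\rho$ run along a maximising sequence for $F_1(Y)$. Lemma~\ref{lem:smooth} gives
\[
F_1(Y)\leq\frac1bG_\tau(U)-\frac\kappa2\|\nabla\phi_1(Y)-X\|^2+\frac\kappa{2b}\|Z\|^2 .
\]
All the terms are integrable under \Hyp{h:prior}. Since $\nabla\phi_1(Y)$ is a function of $Y$, its mean squared error is at least $\mmse(1)$. Using the first identity of \eqref{eq:info} and $1-\kappa=b$, we obtain
\begin{equation}\label{eq:c}
\E F_1(Y)\leq-\frac{I(\tau)}b-\frac d2-\frac\kappa2\mmse(1).
\end{equation}
By \eqref{eq:a}, \eqref{eq:b} and \eqref{eq:c},
\[
\beta(1)\leq(I(1)-I(\tau))/b-\kappa\mmse(1).
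\]
The second identity of \eqref{eq:info} gives $I(1)-I(\tau)\leq\frac12(1-b^2)\mmse(\tau)$. As $1-b^2=\kappa(1+b)$, this proves \eqref{eq:key}.

\medskip\noindent
(d) \emph{Conclusion.} By convexity in $\kappa\in[0,1/2]$,
\[
\frac{1+b}{2b^3}\leq1+10\kappa,\qquad \log\tau\leq3\kappa,\qquad \tau-1\leq6\kappa .
\]
Let $n(s)=\mmse(s)/s$. For $\eps\geq\eps_0$, \eqref{eq:key} yields
\[
\beta(\eps)\leq\kappa\,[n(\tau\eps)-n(\eps)]+10\kappa^2d_\mu(\eps_0).
\]
With $\eps_1=\rme^\omega\eps_0$, the first term telescopes:
\[
\int_{\eps_0}^{\eps_1}[n(\tau\eps)-n(\eps)]\frac{\rmd\eps}\eps=\int_{\eps_1}^{\tau\eps_1}n(s)\frac{\rmd s}s-\int_{\eps_0}^{\tau\eps_0}n(s)\frac{\rmd s}s\leq3\kappa\,d_\mu(\eps_0).
\]
The average of $\beta$ is thus at most $13\kappa^2d_\mu(\eps_0)/\omega$. This is \eqref{eq:avg}, because $\kappa^2=16/\Lt^2$.

For \eqref{eq:point}, note that $(1+b)/(2b)\leq1+\kappa$ and $\mmse(\tau\eps)\leq4\eps d$. By \eqref{eq:key} and Lemma~\ref{lem:slope},
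\[
\beta(\eps)\leq\kappa\,[5d^{3/2}(\tau-1)+4\kappa d]\leq34\,\kappa^2d^{3/2}=544\,d^{3/2}/\Lt^2 .
\]
This completes the proof. \qed

\section{Proof of the lower bound for arbitrary denoisers}\label{app:low}

\subsection{A random prior}\label{app:random}

We work in $\R^k$, where $k$ exceeds a universal constant. Let $\omega\in[0,1]$ and let $S\subset[1,4]$ be a compact interval of length at most $2\omega$. For $s\in S$, put
\[
i_s(\xi,y)=\log\frac{\gamma_s(y-\xi)}{\gamma_{1+s}(y)},\qquad a(s)=\frac k2\log(1+1/s).
\]
Let $\xi,Z$ be independent standard Gaussian vectors and let $Y=\xi+\sqrt sZ$. Then
\[
i_s(\xi,Y)-a(s)=\tfrac12\big(\|Y\|^2/(1+s)-\|Z\|^2\big).
\]
This variable is centred, with variance at most $2k$. Hence
\begin{equation}\label{eq:cheb}
\PP\big(|i_s(\xi,Y)-a(s)|>9\sqrt k\big)\leq2/81 .
\end{equation}

Let $\mathcal R$ be the set of integers in $[\min_Sa-10\sqrt k,\ \max_Sa+10\sqrt k]$. Since $|a'|\leq k/4$ on $[1,4]$, we have $|\mathcal R|\leq\omega k/2+21\sqrt k$. For large $k$, every $r\in\mathcal R$ satisfies $r\geq k/10$.

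For each $r\in\mathcal R$, create $\lfloor\rme^r/(2|\mathcal R|)\rfloor$ atoms of level $r$, each with weight $\rme^{-r}$. Index all the atoms by $j\geq1$, with levels $r_j$ and weights $w_j=\rme^{-r_j}$. The total weight of each level lies between $1/(4|\mathcal R|)$ and $1/(2|\mathcal R|)$. Thus $w_0=1-\sum_{j\geq1}w_j\in[1/2,3/4]$. Draw independent positions $\xi_j\sim\mathcal N(0,\Id)$, and set
\begin{equation}\label{eq:nu}
\nu=w_0\,\mathcal N(0,\Id)+\sum_{j\geq1}w_j\delta_{\xi_j},\qquad R_j(y)=w_j\,\rme^{i_s(\xi_j,y)} .
\end{equation}
Then
\begin{equation}\label{eq:mean}
\nu*\gamma_s=\Big(w_0+\sum_{j\geq1}R_j\Big)\gamma_{1+s},\qquad \E R_j(y)=w_j\quad\text{for every fixed }y .
\end{equation}

Let $\chi_j(y)$ be the indicator of the condition $\dist(\xi_j,\R y)\geq\sqrt k/2$. We say that $y$ is \emph{ambiguous} at noise level $s$ if, for some $j\geq1$,
\[
\chi_j(y)=1\qquad\text{and}\qquad\min(w_0,R_j(y))\geq\frac1{10}\Big(w_0+\sum_{i\geq1}R_i(y)\Big).
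\]
In words, the Gaussian component and a distant atom both have posterior weight at least $1/10$. Let $\mathsf A_s$ be the set of ambiguous points.

\begin{lemma}\label{lem:amb}
There are universal $k_0$ and $c_1>0$ such that, for $k\geq k_0$, some realisation of $(\xi_j)$ satisfies
\[
(\nu*\gamma_s)(\mathsf A_s)\geq\frac{c_1}{\omega k+\sqrt k}\qquad\text{for all }s\in S .
\]
\end{lemma}

\begin{proof}
Define
\[
\Theta(s)=\int\Big[\min\big(w_0,\max_{j\geq1}\chi_jR_j\big)-\frac1{10}\Big(w_0+\sum_{i\geq1}R_i\Big)\Big]_+\gamma_{1+s}\,\rmd y .
\]
The integrand vanishes outside $\mathsf A_s$ and is at most $\nu*\gamma_s$. So $\Theta(s)\leq(\nu*\gamma_s)(\mathsf A_s)$.

\medskip\noindent
(a) \emph{Expectation.} Fix $s$ and $y$. Let $E_j$ be the event that $\chi_j(y)=1$, $1\leq R_j(y)\leq\rme$ and $\sum_{i\neq j}R_i(y)<1$. These events are disjoint. On each of them, the bracket is at least $0.9\,w_0-(\rme+1)/10\geq1/13$.

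The condition $\sum_{i\neq j}R_i(y)<1$ is independent of $\xi_j$. By \eqref{eq:mean} and Markov's inequality, it has probability at least $1/2$. Therefore
\begin{align*}
\E\Theta(s)&\geq\frac1{26\,\rme}\sum_{j\geq1}\int\E\big[\chi_j(y)R_j(y)\mathbf 1\{1\leq R_j(y)\leq\rme\}\big]\gamma_{1+s}(y)\,\rmd y\\
&=\frac1{26\,\rme}\sum_{j\geq1}w_j\,\PP\big(r_j\leq i_s(\xi,Y)\leq r_j+1,\ \dist(\xi,\R Y)\geq\sqrt k/2\big)\\
&\geq\frac1{104\,\rme\,|\mathcal R|}\,\PP\big(|i_s(\xi,Y)-a(s)|\leq9\sqrt k,\ \dist(\xi,\R Y)\geq\sqrt k/2\big).
\end{align*}
Given $Y$, the law of $\xi$ is $\mathcal N\big(\frac Y{1+s},\frac s{1+s}\Id\big)$. So $\dist(\xi,\R Y)^2$ is a chi-square variable with $k-1$ degrees of freedom, multiplied by $s/(1+s)\geq1/2$. Together with \eqref{eq:cheb}, this shows that the last probability is at least $1/2$ for large $k$. Hence $\E\Theta(s)\geq1/(600|\mathcal R|)$.

\medskip\noindent
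(b) \emph{Uniformity in $s$.} The integrand of $\Theta(s)$ is a function of the quantities $w_0\gamma_{1+s}(y)$, $w_j\gamma_s(y-\xi_j)$ and $\chi_j(y)$. Moving $\xi_j$ to $\xi_j'$ changes it by at most $1.1\,w_j(\gamma_s(y-\xi_j)+\gamma_s(y-\xi_j'))$. This changes $\Theta(s)$ by at most $3w_j$. By the Efron--Stein inequality \cite[Theorem~3.1]{blm}, the variance of $\Theta(s)$ is at most $9\sum_{j\geq1}w_j^2\leq9\,\rme^{-k/10}$.

Next, $\chi_j$ does not depend on $s$, and $\|\gamma_s-\gamma_{s'}\|_1\leq\sqrt k\,|s-s'|$ for $s,s'\geq1$. So $\Theta$ is $2\sqrt k$-Lipschitz on $S$. Apply Chebyshev's inequality at the $O(k^2)$ points of a grid of $S$ with mesh $k^{-2}$, and recall that $|\mathcal R|\leq22k$. For large $k$, with positive probability, $\Theta(s)\geq1/(1200|\mathcal R|)$ for all $s\in S$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Let $\eps_0=1$, so that $\sigma^2=1/(2\Lt)$. The interval $S=[1+\sigma^2,\rme^\omega+\sigma^2]$ lies in $[1,4]$ and has length at most $2\omega$. Put $k=\lceil C_0\Lt\rceil$ and $h=\sigma^2\sqrt k/16$. Since $h/\sigma\geq\sqrt{C_0/2}/16$, we can fix a universal $C_0\geq k_0$ such that $h\geq100\sigma$.

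If $c$ is small enough, then $k\leq d$, and $n=\lfloor d/k\rfloor\geq d/(2k)$. With $\nu$ given by Lemma~\ref{lem:amb}, take
\[
\mu=\nu^{\otimes n}\otimes\mathcal N(0,\Id_{d-nk}).
\]
Fix $\eps\in[1,\rme^\omega]$ and let $s=\eps+\sigma^2\in S$. The data $y$ have density $\mu*\gamma_s$, so their blocks $y_1,\dots,y_n\in\R^k$ are independent. The number $N=N(y)$ of blocks that lie in $\mathsf A_s$ is binomial. For a universal $c_2>0$,
\begin{equation}\label{eq:N}
\E_yN\geq\frac d{2k}\cdot\frac{c_1}{\omega k+\sqrt k}\geq\frac{c_2\,d}{\omega\Lt^2+\Lt^{3/2}},\qquad
\PP(N\geq1)\geq1-\rme^{-\E_yN}\geq\tfrac12\min(1,\E_yN).
\end{equation}

Consider an ambiguous block $y_i$, with associated atom $\xi_j$. Let $v_i$ be the unit vector along the component of $\xi_j$ orthogonal to $y_i$. Then $\langle v_i,y_i\rangle=0$ and $\langle v_i,\xi_j\rangle\geq\sqrt k/2$. We regard $v_i$ as a vector of $\R^d$ supported on block $i$, so the vectors $v_i$ are orthonormal.

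The marginal of $\pi^y_\eps$ on block $i$ is a Gaussian mixture with weights proportional to $w_0,R_1(y_i),R_2(y_i),\dots$. Its components $0$ and $j$ have weights at least $1/10$, and their means are
\[
\frac{1+\eps}{1+s}\,y_i\qquad\text{and}\qquad\frac{\eps y_i+\sigma^2\xi_j}s .
\]
Along $v_i$, the first mean is $0$ and the second is at least $\sigma^2\sqrt k/8=2h$. So each of the events $\{\langle v_i,x\rangle\leq0\}$ and $\{\langle v_i,x\rangle\geq2h\}$ has posterior probability at least $1/20$. It follows that
\begin{equation}\label{eq:spread}
\pi^y_\eps\big(|\langle v_i,x\rangle-t|\geq100\sigma\big)\geq1/20\qquad\text{for every }t\in\R .
\end{equation}

Let $\hat\pi$ be an output law for $y$, and suppose that $N\geq1$. Lemma~\ref{lem:conc} applies, because $\Lt/\eps\leq\Lt=1/(2\sigma^2)$. Let $t_i$ be the mean of $\langle v_i,x\rangle$ under $\hat\pi$. By Chebyshev's inequality, the event in \eqref{eq:spread} with $t=t_i$ has $\hat\pi$-probability at most $4\cdot10^{-4}$. Hence
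\[
\TV(\pi^y_\eps,\hat\pi)\geq1/21 .
\]

Finally, let $g(x)=N^{-1/2}\sum_i|\langle v_i,x\rangle-t_i|$, where the sum runs over the ambiguous blocks. This function is $1$-Lipschitz. By \eqref{eq:spread}, $\pi^y_\eps(g)\geq5\sigma\sqrt N$. By Lemma~\ref{lem:conc}, $\hat\pi(g)\leq2\sigma\sqrt N$. The Gibbs variational formula and Lemma~\ref{lem:conc} then give
\[
\KL(\pi^y_\eps|\hat\pi)\geq\sup_{t\geq0}\big\{3\sigma\sqrt N\,t-2\sigma^2t^2\big\}=9N/8 .
\]
Averaging the last two displays over $y$ and using \eqref{eq:N} completes the proof. \qed

\section{Proofs for a prescribed noise level}\label{app:pre}

\subsection{Lines that cross a valley}\label{app:lines}

Let $\eps=1$, let $d$ exceed a universal constant, and let $\Lt\geq\sqrt d$. Put
\[
h=\frac{\sqrt d}{30\Lt}\leq\frac1{30},\qquad K=\frac{h\sqrt d}{10}=3\Lt h^2=\frac d{300\Lt}.
\]
We take $\mu=\nu$, where $\nu$ is the random prior \eqref{eq:nu} with $k=d$, $\omega=0$ and $S=\{1\}$. Write $p=\nu*\gamma_1$.

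Independently of the atoms and of each other, draw $Z\sim\mathcal N(0,\Id)$ and an index $M\geq0$ with $\PP(M=j)=w_j$. When $M\geq1$, define for $u\in[-3,3]$
\[
Y_u=\xi_M+(1+u/\sqrt d)Z,\qquad \psi(u)=\log R_M(Y_u),\qquad T(u)=\sum_{i\geq1,\ i\neq M}R_i(Y_u).
\]
The function $\psi$ is a concave quadratic, with
\[
\psi'(u)=\big[\langle\xi_M,Z\rangle-(1+u/\sqrt d)\|Z\|^2\big]/(2\sqrt d).
\]

\medskip\noindent
(a) \emph{A good event.} Let $\mathcal G_0$ be the event
\[
M\geq1,\qquad \big|\|Z\|^2-d\big|\leq10\sqrt d,\qquad|\langle\xi_M,Z\rangle|\leq10\sqrt d,\qquad|\psi(0)|\leq\sqrt d/4 .
\]
Given $M=j\geq1$, the pair $(\xi_M,Z)$ is a standard Gaussian pair $(\xi,Z)$, and $\psi(0)=i_1(\xi,\xi+Z)-r_j$. By Chebyshev's inequality and \eqref{eq:cheb}, with probability at least $1/2$ this pair satisfies the two middle conditions and $|i_1-a(1)|\leq9\sqrt d$. For such a pair, at least $\sqrt d/4$ levels $r\in\mathcal R$ satisfy $|i_1-r|\leq\sqrt d/4$. Each level has weight at least $1/(84\sqrt d)$. Hence $\PP(\mathcal G_0)\geq1/672$.

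On $\mathcal G_0$, for large $d$,
\begin{equation}\label{eq:slope}
-\sqrt d\leq\psi'\leq-\sqrt d/4\qquad\text{on }[-3,3].
\end{equation}
So $\psi$ has a unique zero $u_0$, which lies in $[-1,1]$. Let
\[
\mathsf I=\{u:\ |u-u_0|\leq h/100,\ T(u)\leq10\}.
\]
Let $\mathcal G$ be the event that $\mathcal G_0$ holds, $T(\pm3)\leq10$, and $\mathsf I$ has Lebesgue measure at least $h/100$.

Condition on $(M,\xi_M,Z)$, which determines $\mathcal G_0$ and $u_0$. By \eqref{eq:mean}, for each $u$ the event $T(u)>10$ has conditional probability at most $1/20$. By Fubini's theorem and Markov's inequality, the condition on $\mathsf I$ fails with conditional probability at most $1/10$. Therefore $\PP(\mathcal G)\geq\frac45\PP(\mathcal G_0)\geq10^{-3}$.

We now fix a realisation of $(\xi_j)$ for which $\mathcal G$ has probability at least $10^{-3}$ with respect to $(M,Z)$. This defines the prior. From here on, only $(M,Z)$ is random.

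\medskip\noindent
(b) \emph{Domination.} Let $t=u/\sqrt d$. On $\mathcal G_0$, for large $d$, the logarithm of $\gamma_{(1+t)^2}/\gamma_1$ at the point $(1+t)Z$ is
\[
t(\|Z\|^2-d)+t^2\|Z\|^2/2+d\,(t-\log(1+t))\leq30+9+9 .
\]
Moreover, $\sum_{j\geq1}w_j\gamma_1(\cdot-\xi_j)\leq p$. With $C_1=\rme^{48}$, it follows that
\begin{equation}\label{eq:dom}
\E[g(Y_u)\mathbf 1_{\mathcal G}]\leq C_1\int g\,p\qquad\text{for all measurable }g\geq0\text{ and all }u\in[-3,3].
\end{equation}

\medskip\noindent
(c) \emph{Second differences.} Let $q\in\mathcal Q_{1,\Lt}$ and $\Lambda=\log(q/p)$. On $\mathcal G$, set
\[
f(u)=\log(q/\gamma_2)(Y_u),\qquad \zeta=f-\psi_+ .
\]
By \eqref{eq:mean}, $(p/\gamma_2)(Y_u)=w_0+\rme^{\psi(u)}+T(u)$. This is at least $\frac12\rme^{\psi_+(u)}$, and it is at most $12\,\rme^{\psi_+(u)}$ when $T(u)\leq10$. Hence
\begin{equation}\label{eq:comp}
\Lambda(Y_u)\leq\zeta(u)+1\ \text{ for all }u,\qquad \Lambda(Y_u)\geq\zeta(u)-3\ \text{ if }T(u)\leq10 .
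\end{equation}
Since $\|Z\|^2\leq2d$, we have $f''\leq2\Lt+1\leq3\Lt$ almost everywhere. So, for $u\in\mathsf I$,
\[
f(u-h)+f(u+h)-2f(u)\leq3\Lt h^2=K .
\]
On the other hand, \eqref{eq:slope} gives
\[
\psi_+(u-h)+\psi_+(u+h)-2\psi_+(u)\geq\Big(\frac{99}{400}-\frac2{100}\Big)h\sqrt d\geq2K .
\]
Subtracting, we obtain
\begin{equation}\label{eq:second}
2\zeta(u)-\zeta(u-h)-\zeta(u+h)\geq K\qquad\text{for all }u\in\mathsf I .
\end{equation}
The three points $u-h$, $u$ and $u+h$ lie in $[-2,2]$.

\subsection{Proof of Proposition~\ref{prop:fixed}}\label{app:fixed}

If $c$ is small enough, the condition $\sqrt d\leq\Lt\leq cd$ implies that $d$ is large and that $K\geq16$. Take the prior of Appendix~\ref{app:lines}. By \eqref{eq:comp} and \eqref{eq:second}, on $\mathcal G$ and for $u\in\mathsf I$,
\[
2\Lambda(Y_u)-\Lambda(Y_{u-h})-\Lambda(Y_{u+h})\geq K-8\geq K/2 .
\]
So one of these three points lies in $\mathsf B=\{|\Lambda|\geq K/8\}$. Since $\mathsf I$ has measure at least $h/100$,
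\[
\int_{-3}^3\mathbf 1_{\mathsf B}(Y_u)\,\rmd u\geq h/300\qquad\text{on }\mathcal G .
\]
Taking expectations and using \eqref{eq:dom} gives $6C_1\,p(\mathsf B)\geq10^{-3}h/300$. The function $t\mapsto\rme^t-1-t$ is non-negative, and it is at least $|t|/2$ when $|t|\geq2$. Therefore
\[
\KL(p|q)=\int(\rme^\Lambda-1-\Lambda)\,p\ \geq\ \frac K{16}\,p(\mathsf B).
\]
The right-hand side is at least a universal multiple of $Kh=d^{3/2}/(9000\,\Lt^2)$. \qed

\subsection{Proof of Proposition~\ref{prop:monotone}}\label{app:monotone}

(a) The classes $\mathcal Q^+_{1,\Lt}$ increase with $\Lt$, so we may take $\Lt=d/(600\log d)$. For large $d$, we then have $\Lt\geq\sqrt d$, $K=2\log d$ and $h\geq d^{-1/2}$. Take the prior of Appendix~\ref{app:lines}, and suppose that some $q\in\mathcal Q^+_{1,\Lt}$ satisfies $\TV(p,q)<c=1/(32000\,C_1)$.

On $\{|\Lambda|>1\}$ we have $|q-p|\geq p/2$, so $p(|\Lambda|>1)\leq4c$. By \eqref{eq:dom}, the event
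\[
\mathcal G'=\mathcal G\cap\{|\Lambda(Y_u)|\leq1\text{ for }u=\pm2,\pm3\}
\]
has probability at least $10^{-3}-16C_1c=1/2000$. On $\mathcal G'$, \eqref{eq:comp} gives $\zeta(\pm2)\geq-2$ and $\zeta(\pm3)\leq4$.

Because $\log q+\|\cdot\|^2/2$ is convex and $\|Z\|^2\leq2d$, the function $g(u)=f(u)+u^2$ is convex. At $u=2$ and $u=3$ we have $\psi<0$, and hence $\zeta=f$. This gives $g(2)\geq2$ and $g(3)\leq13$. For $u\in[-2,2]$, convexity yields
\[
f(u)\geq g(2)-(2-u)\big(g(3)-g(2)\big)-u^2\geq2-44-4=-46 .
\]
Since $\psi$ is concave, $u\mapsto f(u)-\psi(u)+u^2$ is also convex. At $u=-2$ and $u=-3$ we have $\zeta=f-\psi$. The symmetric argument gives $f-\psi\geq-46$ on $[-2,2]$. Thus $\zeta=\min(f,f-\psi)\geq-46$ on $[-2,2]$.

By \eqref{eq:second} and \eqref{eq:comp}, $\Lambda(Y_u)\geq K/2-49$ on $\mathcal G'$ for all $u\in\mathsf I$. Now apply \eqref{eq:dom} to the function $\rme^\Lambda$, whose integral against $p$ is $1$:
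\[
6C_1\geq\E\Big[\mathbf 1_{\mathcal G'}\int_{\mathsf I}\rme^{\Lambda(Y_u)}\rmd u\Big]\geq\frac1{2000}\cdot\frac h{100}\cdot\rme^{K/2-49}\geq\frac{\rme^{-49}\sqrt d}{2\cdot10^5}.
\]
This is false for large $d$.

\medskip\noindent
(b) Let $\eps=1$. Let $F=\sup_\rho J(\rho,\cdot)$, where $J$ is as in Lemma~\ref{lem:smooth} with $a=1$ and $\theta=1/\Lt$. By \eqref{eq:gibbs},
\[
G_1\leq F\leq G_{1/(1-\theta)} .
\]
So $q\propto\rme^F$ is proper and satisfies $q\geq(1-\theta)^{d/2}p^\star_1$. Its denoiser is $\nabla\phi$, whose Jacobian is symmetric with eigenvalues in $[0,\Lt]$ almost everywhere. Hence $q\in\mathcal Q^+_{1,\Lt}$, and $\TV(p^\star_1,q)\leq1-(1-1/\Lt)^{d/2}\leq d/\Lt$. \qed

\end{document}
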